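# Thauma and stabilizer entropy determine the yield and cost of pure magic states up to constant factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magic states supply the non-Clifford operations of a fault-tolerant quantum computer, and a central goal of their resource theory is to find the rates at which they can be interconverted. The thauma of Wang, Wilde, and Su gives an efficiently computable upper bound on the distillation rate. In this paper, we determine both the distillable magic and the magic cost of every pure state, on any number of qudits of prime dimension $p$, up to a factor depending only on $p$. This holds under stabilizer-preserving channels and, for odd $p$, under channels that preserve Wigner positivity. The distillable magic is given by the thauma, and the cost by the Shannon stabilizer entropy. The key step shows that, on pure states, the thauma is within a constant factor of the relative entropy of magic and of its regularization. We then turn to ordinary stabilizer operations. Here the thauma bound is tight for pure states up to a factor depending on the total dimension, and we find an exact regularized formula for the entropy of unentangled magic needed to prepare a pure state. Finally, we show that the ratio of cost to yield is unbounded, also for qubits, and that no finite list of monotones determines pure-state conversion rates even up to a constant factor.

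***Introduction.***—Stabilizer operations can be performed fault-tolerantly, but they are not universal. Universality is obtained by consuming magic states, which are prepared by distillation [1]. It is therefore important to know how many standard magic states can be extracted from a given state, and how many are needed to make it. For bipartite pure entanglement, one entropy answers both questions. For magic, no comparable answer has been available.

The resource theory of magic [2] provides converse bounds. The relative entropy of magic is one, but on $n$ qudits its definition involves $p^{\Theta(n^2)}$ stabilizer states, and it is not additive [2,3]. Wang, Wilde, and Su [4] relaxed it to the *thauma*, a convex program of size polynomial in the Hilbert-space dimension. They used it to bound distillation and to separate the Strange state from the Norrell state, and they asked whether magic manipulation is irreversible. Their work leaves open how much the relaxation loses, and whether any protocol comes close to the bound.

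Later work has addressed special cases. Fang, Fawzi, and Fawzi [5] showed how to approximate the regularized thauma. Regula and Lami [6] proved irreversibility for qutrits under channels that preserve Wigner positivity. Li *et al.* [7] gave general one-sided bounds and found the rates for random qutrit states. An unbounded gap between cost and yield is known for controlled-Clifford gates under stabilizer operations [8]. For a pure state of one qubit, Rizzo and Leone [9] determined the distillation rate under stabilizer operations up to a logarithmic factor.

In this paper, we treat all pure states. We first prove that the thauma relaxation loses only a constant factor. We then show that, under the axiomatic classes of free operations, the thauma gives the yield and the stabilizer entropy [10] gives the cost. The constants do not depend on the number of qudits. They come from the polynomial Freiman–Ruzsa theorem [11] and are not optimized. We also give distillation and dilution protocols that use only stabilizer operations, and we show that the theory has infinitely many independent constraints.

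***Discrete Wigner function and Pauli spectrum.***—Fix a prime $p$, and consider $n$ qudits with total dimension $d=p^n$. Let $T_u$, $u\in\mathbb F_p^{2n}$, be the Heisenberg–Weyl operators. For odd $p$, let $A_u=T_{2u}A_0$ be the phase-space point operators, where $A_0|x\rangle=|{-x}\rangle$ [12]. We use the norms

$$\|X\|_{P,q}:=\Big(\frac1d\sum_u|\operatorname{Tr}T_uX|^q\Big)^{1/q},\qquad \|X\|_{W,q}:=\Big(\frac1d\sum_u|\operatorname{Tr}A_uX|^q\Big)^{1/q}.$$

Logarithms are base two, and $\psi$ denotes the projector onto a unit vector $|\psi\rangle$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

Let STAB be the set of mixtures of stabilizer states. For odd $p$, put $\mathcal W:=\{\sigma\ge0:\|\sigma\|_{W,1}\le1\}$, as in [4]. For qubits, we use the stabilizer norm [13] and put $\mathcal W:=\{\sigma\ge0:\operatorname{Tr}\sigma\le1,\ \|\sigma\|_{P,1}\le1\}$. In both cases $\mathrm{STAB}\subseteq\mathcal W$. The thauma and the relative entropy of magic are

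$$\theta(\psi):=\min_{\sigma\in\mathcal W}D(\psi\|\sigma),\qquad R_{\mathcal M}(\psi):=\min_{\sigma\in\mathrm{STAB}}D(\psi\|\sigma),$$

where $D(\psi\|\sigma)=-\langle\psi|\log\sigma|\psi\rangle$. A superscript $\infty$ denotes regularization.

The Pauli spectrum of $\psi$ is the probability distribution $\Xi(u):=|\langle\psi|T_u|\psi\rangle|^2/d$. The stabilizer entropy [10] is the additive quantity

$$M_1(\psi):=H(\Xi)-\log d,$$

where $H$ is the Shannon entropy. We also need the *basis entropy* $B(\psi)$ [14], the least Shannon entropy of the outcome when $\psi$ is measured in a stabilizer basis.

***Thauma and the relative entropy of magic.***—By definition, $\theta^\infty\le\theta\le R_{\mathcal M}$ and $\theta^\infty\le R^\infty_{\mathcal M}\le R_{\mathcal M}$. Our first result reverses these inequalities.

**Theorem 1.** *For every pure state $\psi$ of any number of qudits,*

$$R_{\mathcal M}(\psi)\le C\,\theta^\infty(\psi).$$

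*Consequently, $\theta(\psi)\asymp\theta^\infty(\psi)\asymp R^\infty_{\mathcal M}(\psi)\asymp R_{\mathcal M}(\psi)$.*

Thus one convex program approximates the regularized relative entropy of magic of a pure state within a constant factor. The non-additivity of that measure on pure states is also limited: $R_{\mathcal M}(\psi^{\otimes k})\ge ckR_{\mathcal M}(\psi)$ for all $k$.

Theorem 1 is a quantitative form of the discrete Hudson theorem [12]. The robust version in [15] applies when the Wigner negativity is small, whereas Theorem 1 applies at every scale. Purity is essential, since there are mixed non-stabilizer states with zero thauma [2]. The proof is in Appendix B. It builds on the inverse theorem for stabilizer fidelity [16].

***Distillable magic and magic cost.***—Let SO denote the stabilizer operations. Let SP denote the channels that map STAB into STAB. For odd $p$, let PWP denote the channels that preserve non-negativity of the Wigner function, and CPWP those that also do so in the presence of a reference system [17]. Each of these three classes contains SO.

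The rate $R_{\mathcal O}(\psi\to\phi)$ is the supremum of $r$ for which channels $\Lambda_k\in\mathcal O$ achieve $\|\Lambda_k(\psi^{\otimes k})-\phi^{\otimes\lfloor rk\rfloor}\|_1\to0$.

**Theorem 2.** *Let $\mathcal O=\mathrm{SP}$, or let $p$ be odd and $\mathcal O\in\{\mathrm{PWP},\mathrm{CPWP}\}$. For pure states $\psi$ and $\phi$ on any numbers of qudits, with $\phi$ not a stabilizer state,*

$$c\,\frac{\theta(\psi)}{M_1(\phi)}\ \le\ R_{\mathcal O}(\psi\to\phi)\ \le\ C\min\Big\{\frac{\theta(\psi)}{\theta(\phi)},\ \frac{M_1(\psi)}{M_1(\phi)}\Big\}.$$

The proof is in Appendix C. As our unit of magic, we take $|\mathrm{CCZ}\rangle\propto\sum_{x,y,z}\omega^{xyz}|x,y,z\rangle$, where $\omega=e^{2\pi i/p}$. Another pure unit, such as the $T$ or $H_+$ state of [4], changes only the constants. Define

$$\mathrm{Dist}_{\mathcal O}(\psi):=R_{\mathcal O}(\psi\to\mathrm{CCZ}),\qquad \mathrm{Cost}_{\mathcal O}(\psi):=1/R_{\mathcal O}(\mathrm{CCZ}\to\psi).$$

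Taking either state in Theorem 2 to be the unit gives our main conclusion.

**Corollary 3.** *For $\mathcal O$ as in Theorem 2 and every pure state $\psi$,*

$$\mathrm{Dist}_{\mathcal O}(\psi)\asymp\theta(\psi),\qquad \mathrm{Cost}_{\mathcal O}(\psi)\asymp M_1(\psi).$$

This gives an operational meaning to $M_1$, even though $M_1$ is not itself a monotone [18]. For matrix product states, it can be estimated efficiently by Pauli sampling [19].

***Distillation by stabilizer operations.***—The channels behind Theorem 2 need not be stabilizer operations. In any fixed dimension, however, stabilizer operations also achieve the thauma bound up to a constant.

**Theorem 4.** *For every $p$ and $n$ there is $c_{p,n}>0$ such that every pure state of $n$ qudits satisfies*

$$c_{p,n}\,\theta(\psi)\le\mathrm{Dist}_{\mathrm{SO}}(\psi)\le C\,\theta(\psi).$$

At infidelity $\delta$ from the nearest stabilizer state, the thauma is of order $\delta\log(1/\delta)$ for small $\delta$ and fixed $n$. The protocols of [9] achieve a rate of order $\delta$. Theorem 4 closes this logarithmic gap and extends the result to all $p$ and $n$. Unlike those protocols, ours uses knowledge of $\psi$.

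The idea is that a block of about $1/\delta$ copies can be projected, with constant probability, close to a state with one delocalized excitation. Stabilizer operations can convert the position of that excitation into a register of about $\log(1/\delta)$ bits carrying any cubic phase. Appendix D gives the details.

***Dilution by stabilizer operations.***—The same idea gives an exact dilution theorem. Let $E_\varepsilon(m)$ be the infimum of $\sum_iB(\xi_i)$ over finite products $\bigotimes_i\xi_i$ of single-qudit pure states that a stabilizer operation maps to within trace distance $\varepsilon$ of $\phi^{\otimes m}$. The states $\xi_i$ and their number may depend on $\phi$, $m$, and $\varepsilon$.

**Theorem 5.** *For every pure state $\phi$,*

$$\lim_{\varepsilon\to0}\limsup_{m\to\infty}\frac{E_\varepsilon(m)}m=B^\infty(\phi),\qquad \tfrac12M_1(\phi)\le B^\infty(\phi)\le CM_1(\phi).$$

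*For both the Strange state and the Norrell state, $B^\infty=1$.*

Thus the two states that [4] showed to be inequivalent have exactly the same cost in this sense. The proof is in Appendix E.

***Irreversibility.***—Yield and cost can be arbitrarily far apart. Consider

$$|\Gamma_n\rangle:=\big(|0\rangle|0\rangle^{\otimes n}+|1\rangle|+\rangle^{\otimes n}\big)/\sqrt2,\qquad n\ge1,$$

where $|+\rangle$ is the uniform superposition of the $p$ basis states.

**Theorem 6.** *Let $\mathcal O$ be as in Theorem 2.*

*(i) $\mathrm{Dist}_{\mathcal O}(\Gamma_n)\asymp1$ and $\mathrm{Cost}_{\mathcal O}(\Gamma_n)\asymp n$.*

*(ii) There are no finitely many positive functions $f_1,\dots,f_\ell$ and constant $A$ such that*

$$A^{-1}\min_i\frac{f_i(\psi)}{f_i(\phi)}\le R_{\mathcal O}(\psi\to\phi)\le A\min_i\frac{f_i(\psi)}{f_i(\phi)}$$

*for all non-stabilizer pure states $\psi,\phi$. This also holds for $\mathcal O=\mathrm{SO}$.*

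The state $\Gamma_n$ is related to the controlled-Clifford gates studied in [8]. Part (i) shows that an unbounded gap persists under every channel that creates no magic, including for qubits. Part (ii) is an asymptotic and approximate counterpart of the single-copy no-go theorem of [20]. Appendix F contains the proof.

***Conclusions.***—We have identified, up to constant factors, the distillable magic and the magic cost of all pure states under SP, PWP, and CPWP channels. Both are computable in time polynomial in the Hilbert-space dimension. Three questions remain. We do not know whether the constant in Theorem 4 can be made independent of $n$. The bounds in Theorem 2 match when $\theta\asymp M_1$ for one of the two states, but not for general pairs. Finally, our results do not cover mixed states.

---

# Supplemental Material

## A. The stabilizer formalism and additive combinatorics

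We write $T_uT_v=\omega^{[u,v]}T_vT_u$ and $\chi(u):=\langle\psi|T_u|\psi\rangle$. Let $F(\psi)$ be the largest squared overlap of $\psi$ with a pure stabilizer state. Each Lagrangian subspace $L$ defines a stabilizer basis, and $P_L$ denotes the outcome distribution of $\psi$ in that basis.

The norms $\|\cdot\|_{P,q}$ and $\|\cdot\|_{W,q}$ are multiplicative under tensor products. Each family satisfies Hölder's inequality for $\operatorname{Tr}XY$ and reduces to the Hilbert–Schmidt norm $\|\cdot\|_2$ at $q=2$.

We use the following results for subsets and random variables in $\mathbb F_p^N$. Here $d_R[X;Y]:=H(X'-Y')-\frac12H(X)-\frac12H(Y)$ for independent copies $X',Y'$, and $U_K$ is uniform on $K$.

* **Balog–Szemerédi–Gowers** [21]. If $\Omega$ contains at least $|\Omega|^3/\lambda$ solutions of $a+b=a'+b'$, then some $\Omega'\subseteq\Omega$ has $|\Omega'|\ge(2\lambda)^{-C}|\Omega|$ and $|\Omega'+\Omega'|\le(2\lambda)^C|\Omega'|$.
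* **Polynomial Freiman–Ruzsa** [11]. If $|\Omega+\Omega|\le\lambda|\Omega|$, then $\Omega$ is covered by $(2\lambda)^C$ cosets of a subspace $K$ with $|K|\le|\Omega|$.
* **Entropic form** [11]. For every $X$ there is a subspace $K$ with $d_R[X;U_K]\le C\,d_R[X;X]$.

The lemmas in this appendix are tools. Lemma 7 is standard, and Lemma 8 is known for qubits [16]. Lemma 9 is an entropic counterpart in the spirit of [22]. We prove them for all primes.

**Lemma 7.** *Let $K$ be a subspace and $X\sim\Xi$.*

*(a) $\sum_u\Xi(u)\omega^{[u,v]}=|\chi(v)|^2$. Hence no coset of $K$ has mass larger than $\Xi(K)$.*

*(b) For Lagrangian $L$, the variable $X\bmod L$ is distributed as the difference of two independent samples from $P_L$. Hence $\Xi(L)\le F(\psi)$ and $H(P_L)\le H(X\bmod L)\le2H(P_L)$.*

*(c) If the symplectic form has rank $2r$ on $K$, then $\Xi(K)\le|K|/(dp^r)$. Moreover, $K\cap L$ has index at most $p^r$ in $K$ for some Lagrangian $L$.*

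**Proof.** The identity in (a) is Parseval's identity for $\operatorname{Tr}[\psi T_v\psi T_v^\dagger]$. The coset bound follows because the Fourier transform of $\Xi$ is non-negative.

For (b), apply a Clifford unitary so that $L$ consists of the $Z$-type operators. Summing $\Xi$ over the operators with shift $x$ gives $\sum_yP_L(y)P_L(y+x)$.

For (c), apply a Clifford unitary so that $K$ consists of all Weyl operators on $r$ qudits and all $Z$-type operators on $s$ others. Let $\rho$ be the state of these $r+s$ qudits, with the last $s$ dephased. Then $d\,\Xi(K)=p^{r+s}\operatorname{Tr}\rho^2\le|K|/p^r$. Take $L$ to be $Z$-type. ∎

**Lemma 8.** *There is $\kappa\in(0,1]$, depending only on $p$, such that $\|\psi\|_{P,4}\le F(\psi)^\kappa$ for all pure $\psi$.*

**Proof.** Put $\beta:=\|\psi\|_{P,4}^4=\mathbb E_\Xi|\chi|^2$. We must show $F\ge\beta^C$.

Suppose first that $1-\beta\le1/(2p^2)$. If $|\chi(u)|^2>1-p^{-2}$, then $\|(T_u-\chi(u))|\psi\rangle\|<1/p$. Two such operators have a commutator of norm less than $4/p\le|1-\omega|$ on $|\psi\rangle$, so they commute. All such $u$ therefore lie in one Lagrangian $L$. Markov's inequality gives

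$$F\ge\Xi(L)\ge1-p^2(1-\beta)\ge\beta^{2p^2}.$$

For the remaining $\beta$, it suffices to show $F\ge c\beta^C$. Let $\Omega:=\{u:|\chi(u)|^2\ge\beta^2/6\}$, so that $|\Omega|\le6d/\beta^2$. By Lemma 7(a),

$$d\sum_{u,v}\Xi(u)\Xi(v)\Xi(u+v)=\mathbb E_\Xi|\chi|^4\ge\beta^2.$$

The terms in which a specified one of $u,v,u+v$ lies outside $\Omega$ contribute at most $\beta^2/6$. Every term is at most $d^{-2}$. Hence at least $\beta^2d^2/2$ pairs have $u,v,u+v\in\Omega$. It follows that $|\Omega|\ge\beta d/2$ and, by Cauchy–Schwarz, that $\Omega$ has at least $c\beta^{12}|\Omega|^3$ additive quadruples.

The first two cited theorems give a subspace $K$ with $|K|\le|\Omega|$ and a coset of $K$ containing $c\beta^C|\Omega|$ points of $\Omega$. Lemma 7(a) gives $\Xi(K)\ge c\beta^C$, and Lemma 7(c) then gives $p^r\le C\beta^{-C}$. With $L$ as in Lemma 7(c),

$$F\ge\Xi(K\cap L)\ge p^{-r}\,\Xi(K)\ge c\beta^C.\qquad∎$$

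**Lemma 9.** *For pure $\psi$, $\ \frac12M_1(\psi)\le B(\psi)\le CM_1(\psi)$.*

**Proof.** The first inequality follows from $H(X)\le H(X\bmod L)+\log d$ and Lemma 7(b).

For the second, let $X,X'\sim\Xi$ be independent. Fix $s$ and put $f(u):=\chi(u)\overline{\operatorname{Tr}[T_uT_s\psi]}$. The law of $X$ given $X'-X=s$ is proportional to $|f|^2$. Parseval's identity gives

$$\hat f(v):=\frac1d\sum_u\omega^{[u,v]}f(u)=\operatorname{Tr}[\psi T_s^\dagger T_v\psi T_v^\dagger].$$

Thus $|\hat f(v)|=|\chi(v-s)\chi(v)|=|f(-v)|$. This Fourier transform is unitary, with entries of modulus $1/d$. The entropic uncertainty relation [23] therefore gives $H(X\mid X'-X)\ge\log d$, and so

$$d_R[X;X]=H(X)-H(X\mid X'-X)\le M_1.$$

Choose $K$ with $d_R[X;U_K]\le CM_1$, and put $e:=H(X\bmod K)$. The definition of $d_R$ gives

$$2e+\log|K|-\log d=2d_R[X;U_K]+M_1.$$

By Lemma 7(a,c), every coset of $K$ has mass at most $|K|/(dp^r)$. Hence $r\log p\le e+\log|K|-\log d$. With $L$ as in Lemma 7(c),

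$$B\le H(X\bmod L)\le e+r\log p\le2d_R[X;U_K]+M_1\le CM_1.\qquad∎$$

**Lemma 10.** *If $0\le X\le Y$, then $\|X\|_{P,4}\le\|Y\|_{P,4}$. For odd $p$, also $\|X\|_{W,4}\le\|X\|_{P,4}$. For every $\sigma\in\mathcal W$, we have $\operatorname{Tr}X\sigma\le\|X\|_{P,4}$.*

**Proof.** The operator $\Pi:=d^{-2}\sum_u(T_u\otimes\overline T_u)^{\otimes2}$ averages a unitary representation, so it is a projector. Monotonicity follows from

$$\|X\|_{P,4}^4=d\operatorname{Tr}\big[\Pi\,(X\otimes\overline X)^{\otimes2}\big].$$

For $\|X\|_{W,4}^4$, the same formula holds with $\Pi$ replaced by $\Pi A_0^{\otimes4}$. This operator is at most $\Pi$, because $A_0^{\otimes4}$ is a Hermitian unitary commuting with $\Pi$.

Finally, $\sigma\in\mathcal W$ has norm at most one at $q=1$ and at $q=2$, in the Wigner family for odd $p$ and the Pauli family for $p=2$. The same then holds at $q=4/3$, and Hölder's inequality applies. ∎

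## B. Proof of Theorem 1

For $Q\ge0$ whose support contains $|\psi\rangle$, write $\langle\log Q\rangle:=\langle\psi|\log Q|\psi\rangle$. Define

$$\gamma(\psi):=\sup\{\langle\log Q\rangle:\|Q\|_{P,4}\le1\},$$

$$\mu(\psi):=\sup\{\langle\log Q\rangle:\operatorname{Tr}Q\sigma\le1\text{ for all }\sigma\in\mathrm{STAB}\}.$$

These are variational forms of the measured relative entropy; compare [5,24]. The quantity $\gamma$ is superadditive, so $\gamma\le\gamma^\infty$. For $\sigma\in\mathcal W$ and $Q$ admissible for $\gamma$, the Golden–Thompson inequality and Lemma 10 give

$$\langle\log Q\rangle+\langle\log\sigma\rangle\le\log\operatorname{Tr}Q\sigma\le0.$$

Singular operators are handled by a limit. Hence $\gamma^\infty\le\theta^\infty$, and it suffices to prove

$$R_{\mathcal M}(\psi)\le C\gamma^\infty(\psi).\tag{1}$$

We may assume $\delta:=1-F(\psi)>0$. Write $|\psi\rangle=\sqrt{1-\delta}\,|s\rangle+\sqrt\delta\,|v\rangle$, where $s$ is a closest stabilizer state and $|v\rangle\perp|s\rangle$. Put $\eta:=\delta\log(2/\delta)$, and let $h$ be the binary entropy.

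We twice decompose $|\psi\rangle=\sum_{j\ge0}\sqrt{q_j}\,|\psi_j\rangle$ into orthogonal unit vectors, with $1-q_0\le4\delta$. Put $J:=\sum_jjq_j$. Comparing the law of $j$, given $j\ge1$, with a geometric law yields, for any $a\in(0,1]$,

$$H(q)\le h(1-q_0)+aJ+(1-q_0)\log\sum_{j\ge1}2^{-aj}\le aJ+O_a(\eta).\tag{2}$$

**Step 1: $R_{\mathcal M}\le2\mu+C\eta$.** The function $\langle\ln Q\rangle+1-\operatorname{Tr}Q\sigma$ is concave in $Q>0$ and affine in $\sigma\in\mathrm{STAB}$. Apply the minimax theorem and optimize the scale of $Q$. This gives one $\sigma\in\mathrm{STAB}$ with

$$\langle\log Q\rangle\le\mu+\log\operatorname{Tr}Q\sigma\quad\text{for all }Q.\tag{3}$$

Taking $Q$ large on $\ker\sigma$ shows that $|\psi\rangle$ lies in the support of $\sigma$.

Let $\tau:=(1-\delta)s+\delta\sigma\in\mathrm{STAB}$. Decompose $|\psi\rangle$ according to the spectral windows $(2^{-j-1},2^{-j}]$ of $\tau$. Since $\langle\psi|\tau|\psi\rangle\ge1-2\delta$, we have $1-q_0\le4\delta$. Using $-\log x\le2(1-x)$ on the top window,

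$$R_{\mathcal M}\le-\langle\log\tau\rangle\le4\delta+\sum_{j\ge1}(j+1)q_j\le J+8\delta.$$

Now take $Q:=q_0\psi_0+\sum_{j\ge1}q_j\delta2^j\psi_j$. Since $\delta\sigma\le\tau$, we have $\operatorname{Tr}Q\sigma\le1$. By (3) and (2),

$$\mu\ge J-H(q)-(1-q_0)\log(1/\delta)\ge J/2-C\eta.$$

**Step 2: $\mu\le C(\gamma+\eta)$.** Let $Q$ be admissible for $\mu$. Decompose $|\psi\rangle$ according to the spectral windows of $Q$ given by $[0,1/\delta)$ for $j=0$ and $[2^{j-1}/\delta,2^j/\delta)$ for $j\ge1$. Since $\langle s|Q|s\rangle\le1$, the state $s$ has weight at most $\delta$ outside window $0$. Hence $1-q_0\le(\sqrt\delta+\sqrt\delta)^2=4\delta$.

For $j\ge1$, we have $\psi_j\le2^{1-j}Q$, so $F(\psi_j)\le2^{1-j}$. By Lemma 8 and the triangle inequality, the operator $q_0\psi_0+\sum_{j\ge1}q_j2^{\kappa(j-1)}\psi_j$ is admissible for $\gamma$. Therefore (2) gives

$$\gamma\ge\kappa(J-4\delta)-H(q)\ge\kappa J/2-C\eta.\tag{4}$$

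Let $g(x)$ be $\ln x$ clipped to the interval $[-2,\ln(1/\delta)]$, and put $G:=g(Q)$. Then $\langle\ln Q\rangle\le\langle\psi|G|\psi\rangle+J\ln2$. Since $(1+g(x)/2)^2\le x$ for all $x\ge0$, we have $\langle s|G|s\rangle\le-\frac14\|G|s\rangle\|^2$. With $y:=\sqrt{1-\delta}\,\|G|s\rangle\|$,

$$\langle\psi|G|\psi\rangle\le-\tfrac14y^2+2\sqrt\delta\,y+\delta\ln(1/\delta)\le4\delta+\delta\ln(1/\delta).$$

Thus $\langle\log Q\rangle\le J+C\eta$, and (4) completes the step.

**Step 3: $\eta\le C\gamma^\infty$.** Taking $Q\propto\psi$ and using Lemma 8 gives $\gamma\ge\kappa\delta$. It remains to gain the logarithm.

Let $|y\rangle:=|s\rangle+z|v\rangle$ with $|z|^4=\delta$. Expand $d^{-1}\sum_u|\langle y|T_u|y\rangle|^4$ into $2^8$ terms. By Cauchy–Schwarz, a term with $i$ occurrences of $v$ has modulus at most $|z|^i$.

A term with $1\le i\le3$ contains a factor $\langle s|T_u|s\rangle$ or its conjugate. This factor restricts the sum to those $u$ with $T_u|s\rangle\propto|s\rangle$, where the mixed matrix elements vanish. The only surviving terms have one factor $\langle v|T_u|v\rangle$ or its conjugate, and each is proportional to $|\langle v|s\rangle|^2=0$. Hence

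$$\big\||y\rangle\langle y|\big\|_{P,4}^4\le1+256\,\delta.$$

Average $|y\rangle\langle y|^{\otimes m}$ over the phase of $z$. The result is $Q_m=\sum_j\binom mj\delta^{j/2}v_j$, where $|v_j\rangle$ is the normalized symmetric state with $j$ factors $v$ and $m-j$ factors $s$. By convexity, $\|Q_m\|_{P,4}\le(1+256\delta)^{m/4}$. The vector $|\psi\rangle^{\otimes m}$ has binomial weights on the $|v_j\rangle$. Normalizing $Q_m$ and letting $m\to\infty$ gives

$$\gamma^\infty\ge h(\delta)+\tfrac\delta2\log\delta-\tfrac14\log(1+256\delta)\ge\tfrac\delta2\log(1/\delta)-93\,\delta.$$

Together with $\gamma^\infty\ge\kappa\delta$, this proves Step 3. The three steps imply (1). ∎

## C. Proof of Theorem 2

We prove

$$\frac{\gamma^\infty(\psi)}{B(\phi)}\le R_{\mathcal O}(\psi\to\phi)\le\min\Big\{\frac{R_{\mathcal M}(\psi)}{\gamma^\infty(\phi)},\ \frac{4B(\psi)}{M_1(\phi)}\Big\}.\tag{5}$$

Theorem 2 follows, because $\gamma^\infty\asymp\theta\asymp R_{\mathcal M}$ by Appendix B and $B\asymp M_1$ by Lemma 9. The channel below has the usual measure-and-prepare form [25,7]. The second converse follows the base-norm method of [6].

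**Lemma 11.** *If $g<\gamma^\infty(\psi)$, there are unit vectors $|w_k\rangle$ with $\operatorname{Tr}[w_k\psi^{\otimes k}]\to1$ and $\|w_k\|_{P,4}\le2^{-kg}$ for large $k$.*

**Proof.** Choose $m$ and $Q$ with $\|Q\|_{P,4}\le1$ and $\operatorname{Tr}[\psi^{\otimes m}\log Q]>mg$. Write $k=mj+i$ with $0\le i<m$. Let $|w\rangle$ be the normalized projection of $|\psi\rangle^{\otimes mj}$ onto the eigenvalues of $Q^{\otimes j}$ that are at least $2^{kg}$. By the law of large numbers, the overlap tends to one. Also $w\le2^{-kg}Q^{\otimes j}$. Apply Lemma 10 and set $w_k:=w\otimes\psi^{\otimes i}$. ∎

**Lemma 12.** *A pure state $\rho$ supported on $N$ elements of a stabilizer basis can be written as $\rho=(1+b)\tau_+-b\tau_-$, with $\tau_\pm\in\mathrm{STAB}$, $b\ge0$, and $1+2b\le3pN$.*

*For any state with such a decomposition and any $\Lambda\in\mathcal O$, we have $\|\Lambda(\rho)^2\|_{P,1}\le(1+2b)^2$.*

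**Proof.** For $Y\ge0$ on one qudit, the dephasings of $Y$ in the $p+1$ stabilizer bases sum to $Y+(\operatorname{Tr}Y)\mathbb 1$. This operator therefore lies in the cone generated by STAB.

Write the state as $\sum_xc_x|x\rangle$. For $x\ne y$, the affine line through $x$ and $y$ spans a one-qudit stabilizer code, with projector $\Pi_{xy}$. Let $Z_{xy}:=c_x\bar c_y|x\rangle\langle y|+\text{h.c.}$ Apply the observation above to $Y=|c_xc_y|(|x\rangle\langle x|+|y\rangle\langle y|)+Z_{xy}$. It shows that $3|c_xc_y|\Pi_{xy}+Z_{xy}$ lies in the cone. So we may take $b\tau_-:=3\sum_{x<y}|c_xc_y|\Pi_{xy}$, whose trace is at most $3p(N-1)/2$.

For the last claim, $\Lambda(\tau_\pm)$ has Pauli $1$-norm at most one if $\Lambda\in\mathrm{SP}$, and Wigner $1$-norm one if $\Lambda\in\mathrm{PWP}$. Thus $\Lambda(\rho)$ is a combination of Weyl operators, or of phase-space point operators, with coefficients of total modulus at most $1+2b$. In both cases, a product of two of these operators is a Weyl operator up to phase. ∎

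**Achievability.** Let $rB(\phi)<g<\gamma^\infty(\psi)$. Take $w=w_k$ from Lemma 11 and put $\epsilon:=2^{-kg}$. We construct an effect $E$ close to $w$.

For $p=2$, let $E:=w$. By Lemma 10, $\operatorname{Tr}E\sigma\le\epsilon$ on STAB.

For odd $p$, put $a_u:=\operatorname{Tr}A_uw$ and $Y:=d^{-k}\sum_{|a_u|>\epsilon}a_uA_u$. By Lemma 10, $\|Y\|_2^2\le\epsilon^{-2}\|w\|_{W,4}^4\le\epsilon^2$. Hence

$$E:=\frac{w-Y+\epsilon\mathbb 1}{1+2\epsilon}$$

satisfies $0\le E\le\mathbb 1$, $\|E-w\|_\infty\le4\epsilon$, and $0\le\operatorname{Tr}EA_u\le2\epsilon$ for every $u$.

By typicality, $\phi^{\otimes\lfloor rk\rfloor}$ is within $o(1)$ of a pure state $\rho$ supported on $2^{k(rB(\phi)+o(1))}$ elements of a stabilizer basis. With $b,\tau_\pm$ from Lemma 12, define

$$\Lambda(X):=\operatorname{Tr}[EX]\,\rho+\operatorname{Tr}[(\mathbb 1-E)X]\,\tau_-.$$

Then $\Lambda(\psi^{\otimes k})$ is within $o(1)$ of the target. If $X$ is a stabilizer state or a phase-space point operator, then $t:=\operatorname{Tr}EX\in[0,2\epsilon]$ and

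$$\Lambda(X)=t(1+b)\tau_++\big(1-t(1+b)\big)\tau_-.$$

This lies in STAB for large $k$, because $\epsilon(1+b)\to0$. So $\Lambda\in\mathrm{SP}$. For odd $p$, it acts on Wigner functions as a stochastic matrix, and so also $\Lambda\in\mathrm{CPWP}$.

For the converses, let $\Lambda_k\in\mathcal O$ achieve a rate $r>0$. Put $m:=\lfloor rk\rfloor$ and $\Phi:=\phi^{\otimes m}$.

**First converse.** Let $\sigma$ attain $R_{\mathcal M}(\psi)$, and let $a>R_{\mathcal M}(\psi)$. Project $|\psi\rangle^{\otimes k}$ onto the eigenvalues of $\sigma^{\otimes k}$ that are at least $2^{-ka}$. This gives a pure state $\Psi$ within $o(1)$ of $\psi^{\otimes k}$, with $\Psi\le2^{ka}\sigma^{\otimes k}$.

Take $w_m$ from Lemma 11 for $\phi$, with $0<g<\gamma^\infty(\phi)$. Since $\Lambda_k(\sigma^{\otimes k})\in\mathcal W$, Lemma 10 gives

$$1-o(1)\le\operatorname{Tr}[w_m\Lambda_k(\Psi)]\le2^{ka-mg}.$$

Thus $r\le a/g$.

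**Second converse.** Approximate $\psi^{\otimes k}$ by a pure state $\Psi$ supported on $2^{k(B(\psi)+o(1))}$ elements of a stabilizer basis. Put $Y:=\Lambda_k(\Psi)$. Then $\|Y^2-\Phi\|_2\to0$, and Lemma 12 gives $\|Y^2\|_{P,1}\le2^{2k(B(\psi)+o(1))}$.

Under the Pauli spectrum of $\phi$, the variable $-\log|\chi(u)|^2$ has mean $M_1(\phi)$. Fix $\epsilon>0$. Let $\Phi'$ be the part of the Weyl expansion of $\Phi$ on which $|\operatorname{Tr}T_u\Phi|^2\le2^{-m(M_1(\phi)-\epsilon)}$. The law of large numbers gives $\|\Phi'-\Phi\|_2\to0$. Hence

$$1-o(1)\le|\operatorname{Tr}\Phi'Y^2|\le2^{-m(M_1(\phi)-\epsilon)/2}\,2^{2k(B(\psi)+o(1))}.$$

This gives $r\le4B(\psi)/M_1(\phi)$ and proves (5). ∎

## D. Unary encodings and proof of Theorem 4

Index $N=p^\ell$ qudits by $x\in\mathbb F_p^\ell$. Let $|e_x\rangle$ be the basis state with a $1$ at position $x$ and $0$ elsewhere. The next lemma is a qudit form of measurement-based uncomputation [26]. The relation between the four-qubit $W$ state and CCZ is noted in [27].

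**Lemma 13.** *One stabilizer operation maps $\sum_xc_x|e_x\rangle$ exactly to $\sum_xc_x|x\rangle$, for every unit vector $c$.*

**Proof.** The matrix of monomials $(x^\alpha)_{\alpha,x}$, with $\alpha\in\{0,\dots,p-1\}^\ell$, is invertible over $\mathbb F_p$. A Clifford circuit therefore maps $|e_x\rangle$ to $\bigotimes_\alpha|x^\alpha\rangle$. Discard the constant register.

Take a remaining register of largest degree, if that degree is at least two. Its value is $x^{\alpha'}x_i$, a product of values held in other remaining registers. Measure it in the Fourier basis. The outcome $y$ is uniform and leaves the phase $\omega^{yx^{\alpha'}x_i}$. This phase is quadratic in the remaining registers, so a Clifford gate removes it. Repeat until only $x_1,\dots,x_\ell$ remain. ∎

**Lemma 14.** *Let $\xi_x$ be single-qudit pure states with $\Delta:=\sum_x(1-|\langle0|\xi_x\rangle|^2)\le1/2$, and suppose $P:=(1-\Delta)\sum_x|\langle1|\xi_x\rangle|^2>0$. Measure the sum modulo $p$ of all the qudits of $\bigotimes_x\xi_x$. The outcome $1$ has probability at least $P$. It leaves a state of fidelity at least $1-\Delta^2/(2P)$ with $\sum_xc_x|e_x\rangle$, where $c_x\propto\langle1|\xi_x\rangle/\langle0|\xi_x\rangle$.*

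**Proof.** The component along the $|e_x\rangle$ has the stated direction and weight at least $P$. Every other string with sum $1$ has at least two nonzero entries. Such strings have total weight at most $\Delta^2/2$. ∎

We also use constant-overhead distillation [28] in the following form. *There are $\varepsilon_0,c_0>0$, depending only on $p$, such that every state $\rho$ of fidelity at least $1-\varepsilon_0$ with CCZ has $R_{\mathrm{SO}}(\rho\to\mathrm{CCZ})\ge c_0$.*

Indeed, Golowich and Guruswami construct, for every $p$, CSS codes of linear dimension and distance on which transversal powers of CCZ implement CCZ on every logical triple. One twirls the inputs to obtain independent $Z$ errors and injects them into encoded $|+\rangle$ states. Error correction then succeeds with probability tending to one.

**Proof of Theorem 4.** The upper bound follows from Corollary 3, since $\mathrm{SO}\subseteq\mathrm{SP}$. We prove the lower bound in three cases. Put $\Delta_0:=\min\{\varepsilon_0/p,1/2\}$ and $\delta_0:=(\Delta_0/p^3)^2$.

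*One qudit close to $|0\rangle$.* Let $0<\delta:=1-|\langle0|\xi\rangle|^2\le\delta_0$. After a Clifford relabeling, $|\langle1|\xi\rangle|^2\ge\delta/p$. Let $j$ be the largest integer with $p^{3j}\delta\le\Delta_0$. Then $j\ge\log(1/\delta)/(6\log p)$.

Apply Lemma 14 to $N=p^{3j}$ copies, so that $\Delta=N\delta$ and $P\ge\Delta/(2p)$. On success, apply $Z^{f(x)}$ at each position $x$, where $f(x):=\sum_{i=1}^jx_{3i-2}x_{3i-1}x_{3i}$. Then apply Lemma 13. The output has fidelity at least $1-p\Delta\ge1-\varepsilon_0$ with $\mathrm{CCZ}^{\otimes j}$.

For each $i$, the $i$th triples from different successful blocks are independent and identically distributed. Distill these $j$ streams separately. Each output approaches a pure target, so the joint output does too. This gives

$$\mathrm{Dist}_{\mathrm{SO}}(\xi)\ge c_0\,jP/N\ge c\,\delta\log(1/\delta).\tag{6}$$

*States close to STAB.* Let $0<\delta:=1-F(\psi)\le\delta_0/2$, and take the closest stabilizer state to be $|0\rangle^{\otimes n}$. Measure $Z$-type operators to project onto the line through $0$ and the nonzero string of largest amplitude. With probability at least $1-\delta$, this leaves one qudit whose infidelity with $|0\rangle$ lies in $[\delta/d,2\delta]$. By (6), the rate is at least $(c/d)\,\delta\log(1/\delta)$. On the other hand, $\theta(\psi)\le B(\psi)\le h(\delta)+\delta\log d$.

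*The remaining states.* These form a compact set, on which $\theta\le\log d$. It suffices to give, for each non-stabilizer $\psi$, a protocol on finitely many copies that yields, with positive probability, a qudit with $0<\delta<\delta_0$. The same protocol then works on a neighborhood of $\psi$, and (6) and compactness give a uniform bound.

Some $u$ has $0<|\chi(u)|<1$. Let $a(x)$ be the amplitudes of $\psi$ in the basis of a Lagrangian containing $u$. Then $|a|^2$ is not uniform on an affine subspace. Postselecting equal labels on $k$ copies, as in the parity-check protocols of [29], produces the amplitudes $a(x)^k$. It is therefore enough to reach a qudit with a unique largest amplitude and some other nonzero amplitude, since high powers then finish the task.

Let $S$ be the set where $|a|$ is maximal, and translate so that $0\in S$. If $S$ is a subspace, some $y\notin S$ has $a(y)\ne0$, and we project onto the line $\mathbb F_py$.

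Otherwise, simultaneous approximation of the phases shows that the normalized $a^k$ approaches the normalized indicator $1_S$ along a subsequence. The Fourier transform of $1_S$ has maximal modulus exactly on the annihilator of $S$. It is nonzero at some $y$ outside the annihilator, because $S$ is not a subspace. For a suitable large $k$, apply the Fourier transform to $a^k$ and project onto $\mathbb F_py$. ∎

## E. Proof of Theorem 5

The bounds on $B^\infty$ follow from Lemma 9 and the additivity of $M_1$.

**Achievability.** Since $\phi$ may be replaced by a tensor power, it suffices to achieve $B(\phi)$. Fix $\epsilon>0$, an integer $j$, and a small $t>0$. Split the target into $j$ blocks of $m_0:=\lceil m/j\rceil$ copies. Up to a Clifford unitary and an error $o(1)$, a block equals $\sum_xc_x|x\rangle$ with at most $N:=2^{m_0(B(\phi)+\epsilon)}$ nonzero amplitudes.

One trial uses the states $|\xi_x\rangle\propto|0\rangle+tc_x|1\rangle$. By concavity, their total basis entropy is at most $t^2\log(eN/t^2)$. By Lemmas 14 and 13, a trial succeeds with probability at least $t^2(1-2t^2)$. It then gives the block within trace distance $t+o(1)$.

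Run $\lceil(1+\epsilon)j/(t^2(1-2t^2))\rceil$ trials. By Chebyshev's inequality, fewer than $j$ succeed with probability at most $(1+\epsilon)/(\epsilon^2j)$. Choose $j$ large, then $t$ small, and let $m\to\infty$. The total error is arbitrarily small, and the entropy per copy is arbitrarily close to at most $(1+\epsilon)(B(\phi)+\epsilon)$. Let $\epsilon\to0$.

**Converse.** The basis entropy does not increase on average along the pure branches of a stabilizer protocol. This was shown for qubits in [14], and we recall the argument.

Clifford unitaries and stabilizer ancillas do not increase $B$. Suppose that $T_v$ is measured and that $L$ is optimal. If $v\in L$, conditioning reduces the entropy on average. Otherwise, choose coordinates in which $L$ is $Z$-type and $T_v\propto X_1$. After the measurement, use the basis of $X_1,Z_2,\dots,Z_n$. The average entropy is at most that of $Z_2,\dots,Z_n$ before the measurement, which is at most $H(P_L)$. In both cases the new Lagrangian contains $v$. A measured qudit can therefore be dropped without increasing the entropy, which also covers discarding.

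The final branches thus have average basis entropy at most $\sum_iB(\xi_i)$. Their average trace distance from $\phi^{\otimes m}$ is at most $\sqrt\varepsilon$. Continuity of the Shannon entropy gives

$$E_\varepsilon(m)\ge B(\phi^{\otimes m})-\sqrt\varepsilon\,m\log d-1.$$

**Strange and Norrell states.** These are Clifford equivalent to $(|1\rangle\mp|2\rangle)/\sqrt2$, so $B\le1$. Both have $|\chi(u)|^2=1/4$ for every $u\ne0$.

Let $L$ be a Lagrangian on $k$ qutrits, and let $\mathrm{wt}(u)$ count the sites on which $u$ is nonzero. By isotropy, at most $3^{|S|}$ elements of $L$ are supported in a set $S$ of sites. Choose $S$ at random, including each site with probability $1/4$. Then

$$\sum_xP_L(x)^2=3^{-k}\sum_{u\in L}4^{-\mathrm{wt}(u)}\le3^{-k}\,\mathbb E\,3^{|S|}=2^{-k}.$$

Hence $H(P_L)\ge k$ and $B^\infty=1$. ∎

## F. Proof of Theorem 6

Call $u$ *off-diagonal* if $T_u$ shifts the first qudit of $\Gamma_n$. We use three facts.

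1. $\Gamma_n\le2\sigma_n$, where $\sigma_n\in\mathrm{STAB}$ is $\Gamma_n$ with its first qudit dephased.
2. The off-diagonal $u$ carry mass $1/2$ in the Pauli spectrum, since this mass equals $\|\Gamma_n-\sigma_n\|_2^2$.
3. Each off-diagonal $u$ has $|\chi(u)|\le p^{-n/2}$, since the $X$ and $Z$ bases are unbiased.

**Part (i).** The first fact gives $\theta(\Gamma_n)\le1$. The other two give $\|\Gamma_n\|_{P,4}^4\le3/4$, and so $\theta(\Gamma_n)\ge\gamma(\Gamma_n)\ge c$. They also give $\frac n2\log p\le M_1(\Gamma_n)\le(n+1)\log p$. Apply Corollary 3.

**Part (ii).** Fix an integer $\lambda\ge2$. For $j=0,\dots,\ell$, define

$$n_j:=\lambda^{2j},\qquad m_j:=\lambda^{\ell-j},\qquad \alpha_j:=\Gamma_{n_j}^{\otimes m_j},\qquad \beta_j:=\bigotimes_{i\ne j}\alpha_i.$$

Discarding gives $R_{\mathcal O}(\beta_j\to\alpha_i)\ge1$ for $i\ne j$. We claim that

$$R_{\mathcal O}(\beta_j\to\alpha_j)\le100/\lambda.\tag{7}$$

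Let $\rho$ be $\beta_j^{\otimes k}$ with every $\Gamma_{n_i}$, $i>j$, replaced by $\sigma_{n_i}$. Then $\beta_j^{\otimes k}\le2^{ka}\rho$, where

$$a:=\sum_{i>j}m_i\le2m_j/\lambda.$$

The factors with $i<j$ form a pure state supported on at most $2^{kt}$ computational basis states, where

$$t:=2\log p\sum_{i<j}m_in_i\le4m_jn_j(\log p)/\lambda.$$

Suppose that $\Lambda_k$ achieves rate $r$. Put $Y:=\Lambda_k(\rho)$, $m:=m_j\lfloor rk\rfloor$, and $\Phi:=\Gamma_{n_j}^{\otimes m}$. Lemma 12 gives $\|Y^2\|_{P,1}\le9p^2\,2^{2kt}$. Positivity gives

$$\operatorname{Tr}\Phi Y^2\ge(\operatorname{Tr}\Phi Y)^2\ge(1-o(1))\,2^{-2ka}.$$

Split the Weyl expansion as $\Phi=\Phi_1+\Phi_2$, where $\Phi_2$ collects the terms that are off-diagonal on more than $m/4$ factors. Hoeffding's inequality gives $\|\Phi_1\|_2\le e^{-m/16}$. The third fact gives $\|\Phi_2\|_{P,\infty}\le p^{-n_jm/8}$. Since $\|Y^2\|_2\le1$,

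$$(1-o(1))\,2^{-2ka}\le e^{-m/16}+9p^2\,2^{2kt}p^{-n_jm/8}.$$

If $r>100/\lambda$, both terms on the right decay exponentially faster than the left side. This proves (7).

Now suppose that $f_1,\dots,f_\ell$ and $A$ exist. By (7), for each $j$ some function $f$ in the list satisfies $f(\beta_j)\le(100A/\lambda)f(\alpha_j)$. There are $\ell+1$ indices, so two of them, $j\ne j'$, share the same $f$. The discarding protocols give $f(\alpha_j)\le Af(\beta_{j'})$ and $f(\alpha_{j'})\le Af(\beta_j)$. Hence

$$f(\beta_j)\le(100A^2/\lambda)^2f(\beta_j),$$

which is impossible for large $\lambda$. The argument also applies to SO, which contains discarding and is contained in SP. ∎
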